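# On Solving Robust POMDPs against Bounded-Memory Nature

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust POMDP (RPOMDP) is *solvable* for a class of nature policies if some agent policy is optimal both against that class and against unrestricted nature. Krale et al. introduced this notion to judge benchmarks, and gave models for which stationary nature policies do not suffice. We determine how far this separation extends when nature is a controller with $k$ memory nodes, for discounted, $\langle s,a\rangle$-rectangular RPOMDPs with an unrestricted agent. First, we characterize the sets of $k$ at which a model with rational, polytopic data can be solvable: they are exactly the co-recursively enumerable sets. Thus, adding memory can create and destroy solvability infinitely often. Second, we find the sharp worst-case exponent for approximate solvability. A policy that is optimal against $k$ nodes has robust regret $O(k^{-\alpha})$, where $\alpha=\log(1/\gamma)/\log(|A||\Omega|)$. For every $\eta\in(0,1)$ and discount $\gamma\in[1/2,1)$, we construct a model, whose numbers of states and actions depend only on $\eta$, in which *every* such policy has regret at least $k^{-(1+\eta)\alpha}$ for all large $k$. Both constructions have a single uncertain probability, which is used at most once.

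## 1 Introduction

Robust POMDPs [RPOMDPs; 14] describe an agent that acts under partial observability while an adversary, called *nature*, selects the dynamics. To decide which RPOMDPs make demanding benchmarks, Krale et al. [8] ask whether an optimal agent policy can be found by considering only some nature policies. They call this property *solvability*. Their models TOY\* and ECHO are not solvable for three naive nature policies, nor for the class of all stationary ones.

A stationary nature policy is a finite-state controller with one node. The evident next step is to allow $k$ nodes and to increase $k$ until the resulting agent policy is robust. One may hope that each model has a threshold beyond which this succeeds, or at least that a small state space makes the error decay quickly. We show that both hopes fail, and we determine by how much.

**(1) We characterize exact solvability against bounded memory (Section 4).** The *spectrum* of a model is the set of $k$ for which it is solvable against $k$-node controllers. The examples of [8] show that a spectrum can omit $1$. We prove that the spectra of rational models are precisely the co-recursively enumerable (co-r.e.) sets. One transition structure realizes all of them by varying only the rewards.

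**(2) We find the sharp exponent for approximate solvability (Section 5).** A controller can spend its nodes on a table of all short histories, which gives regret $O(k^{-\alpha})$. For $\gamma\ge1/2$, we prove that this exponent cannot be improved by any constant factor over all models. The lower bound holds for all large $k$ in one fixed model, and for all policies within a tolerance $k^{-\eta}$ of optimal. In the same model, the *values* converge with an exponent that is independent of $\gamma$.

Both results use one construction scheme (Section 3). Complete proofs are in the appendices.

## 2 Preliminaries: Robust POMDPs

We write $\Delta(X)$ for the distributions on $X$, and $[P]$ for the indicator of a predicate $P$.

**Definition 1 (RPOMDP).** *An RPOMDP consists of:*

- *finite sets $S$, $A$, $\Omega$ of states, actions and observations, with $B:=|A||\Omega|\ge2$;*
- *an uncertainty set $\mathcal U=\prod_{s,a}\mathcal U_{s,a}$, where each $\mathcal U_{s,a}\subseteq\Delta(S\times\Omega)$ is nonempty, compact and convex;*
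- *a reward function $R\colon S\times A\to\mathbb R$, an initial distribution $b_0$, and a discount $\gamma\in(0,1)$.*

*It is* rational *if each $\mathcal U_{s,a}$ is a polytope and all data are rational.*

At each step, the agent picks an action $a$, nature picks $u\in\mathcal U$, and the next state and observation are drawn from $u_{s,a}$. Rewards are not observed. Every discounted return is bounded in absolute value by $C:=\max|R|/(1-\gamma)$.

**Policies.** An agent policy is a map $\pi\colon(A\times\Omega)^*\to\Delta(A)$. Nature policies $\theta\in\Theta$ may use the entire history, including states, and may randomize. We write $V^{\pi,\theta}$ for the expected discounted return. Every $\pi$ has a worst-case nature policy that is a deterministic function of the action-observation history. This is [8, Theorem 3], with that history as the agent's memory.

**Definition 2 (Controller).** *A $k$-node controller has $k$ nodes, an initial node, and an output in $\mathcal U$ for each node. After each step, it draws its next node from a distribution that depends on its current node and on the transition $\langle s,a,o,s'\rangle$. We write $\Theta_k$ for the set of these controllers.*

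Thus, $\Theta_1$ is the stationary class of [8]. All our proofs also apply if node updates must be deterministic.

**Objective.** Put $\Theta_\infty=\Theta$. For $k\in\{1,2,\dots,\infty\}$, define
$$W_k(\pi)=\min_{\theta\in\Theta_k}V^{\pi,\theta},\qquad V_k=\max_\pi W_k(\pi),\qquad \mathrm{Reg}(\pi)=V_\infty-W_\infty(\pi).$$
The extrema are attained, since policies and controllers range over compact sets and discounting makes values continuous. A policy is *robustly optimal* if its regret is zero.

**Definition 3 (Solvability [8] and spectrum).** *A model is $\overline\Theta$-solvable if some robustly optimal policy also maximizes $\inf_{\theta\in\overline\Theta}V^{\pi,\theta}$. Its* spectrum *is the set of integers $k\ge1$ for which it is $\Theta_k$-solvable.*

Following [8], a model is *naively solvable* if it is $\{\theta\}$-solvable for one of three stationary policies $\theta$: the centroid of $\mathcal U$, its maximum-entropy element, or the worst case of the fully observed model.

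## 3 One-Coin Models

A *one-coin model* has a single uncertain state-action pair, which occurs at most once in any play. There, nature picks $x\in[-1,1]$, and a hidden coin $c\in\{-1,+1\}$ comes up $+1$ with probability $\frac12+\frac x4$. Hence, $\mathbb E[2c]=x$. The probability ranges over $[\frac14,\frac34]$, so the model also meets the graph-preservation assumption of [8].

**Scripts.** The actions are the *letters* $\{0,1\}^d$, the *answers* $\pm1$, and two control actions $\mathsf{next}$ and $\mathsf{end}$. A *script* is a finite list of segments of four kinds:

- An *announcement*: the agent plays $\mathsf{next}$, and each step ends the segment with a fixed probability. Its length is its number of steps.
- A *block* of length $\ell\ge0$: the agent plays $\ell$ letters and then $\mathsf{end}$. The $d$ coordinates spell $d$ integers in $[0,2^\ell)$, least significant bit first.
- The *toss*: the agent plays $\mathsf{next}$ once.
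- The *answer*: the agent plays $\sigma\in\{-1,+1\}$.

Announcements come first. The observation is the index of the announcement in progress, or $0$ if there is none. Departing from the script, or finishing it, leads to an absorbing sink with reward $0$.

The *features* of a transcript are the answer $\sigma$, the number $2^{-\ell}$ for each announcement or block of length $\ell$, and the number $\tilde N=2^{-\ell}N$ for each integer $N$ in a block of length $\ell$.

**Lemma 1 (Scorer).** *Fix a script. Attach to each block and to the answer a polynomial in the features of that segment and earlier ones. There is a finite POMDP that runs the script and, on the last step of each such segment, pays a reward whose mean given the transcript equals the attached polynomial. All other rewards are $0$. Its states and transitions depend only on the script and a bound on the degrees. Its rewards are rational if the coefficients are.*

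We give the proof in Appendix A. Our models start, with probability $\frac12$ each, in such a *scorer* or in a small *live branch* that contains the coin. The agent is not told which. The scorer determines the agent's incentives. Nature matters only in the live branch, whose states tell it little about the past.

**Plans.** No reward is paid during announcements. An agent that would leave the script during an announcement can therefore wait until the announcements end and *quit* then, by playing an answer. This changes no value $V^{\pi,\theta}$. We thus identify a policy with one randomized *plan* for each outcome of the announcements. These plans can be changed independently.

## 4 Solvability Spectra

A set is *co-r.e.* if some program enumerates its complement.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. A set $L$ of positive integers is the spectrum of a rational RPOMDP with discount $\gamma$ if and only if $L$ is co-r.e. Every such $L$ is realized by a one-coin model. These models differ only in their rewards, which are computable from a program that enumerates the complement of $L$.*

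**Example 1.** *There is a model that is $\Theta_k$-solvable exactly when $k$ is prime. Another is solvable against stationary nature, but against no larger finite number of nodes.*

**WAGER.** The model behind Theorem 1 announces two numbers $n$ and $m$. The scorer makes the agent report whether they are equal, and nature uses its coin to predict the report. The best that $k$ nodes can do is to count up to $k$. Among the pairs $(m+1,m)$, such a counter errs only at $m=k$, so its error reveals its size.

After its report, the agent may bet that nature has erred. A bet can be profitable only at a pair $(m+1,m)$, and only if the agent supplies a certificate that $m\notin L$. Unrestricted nature never errs, so robustly optimal policies never bet. Against $k$ nodes, an occasional bet helps exactly when $k\notin L$. Appendix B contains the construction and proves the following consequences as well.

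**Corollary 1.**

1. *Some one-coin model is not solvable for any single stationary nature policy, nor for any $\Theta_k$ with $k<\infty$.*
2. *Some one-coin model is naively solvable and yet has an empty spectrum.*
3. *For rational RPOMDPs, stationary solvability is $\Pi^0_1$-complete, and having a nonempty spectrum is $\Sigma^0_2$-complete.*

Part 1 extends the separation in [8, Theorem 1] from one node to every finite number of nodes at once. Part 2 shows that naive solvability does not imply stationary solvability.

## 5 Approximate Solvability

When exact solvability fails, we can still ask how much robustness is lost. Define
$$\alpha=\frac{\log(1/\gamma)}{\log B}.$$
A routine truncation argument gives the following guarantee.

**Proposition 1.** *In every RPOMDP, $W_k(\pi)\ge V_k-\varepsilon$ implies $\mathrm{Reg}(\pi)\le\varepsilon+(2C/\gamma)\,k^{-\alpha}$.*

The proof lets nature store the first $\lfloor\log_Bk\rfloor$ steps verbatim, and makes no use of the finite state space. Moreover, $\alpha$ tends to $0$ as $\gamma\to1$. One might expect a compact summary of the history, such as a rounded belief, to give an exponent that depends on $|S|$ instead. The next theorem excludes this.

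**Theorem 2.** *For every $\eta\in(0,1)$ there is a $\nu>0$ with the following property. For every $\gamma\in[1/2,1)$, there is a one-coin model with two observations, whose numbers of states and actions depend only on $\eta$, such that for all $k\ge k_0(\eta,\gamma)$:*

1. *every policy with $W_k(\pi)\ge V_k-k^{-\eta}$ has $\mathrm{Reg}(\pi)\ge k^{-(1+\eta)\alpha}$;*
2. *$V_k-V_\infty\le k^{-\nu}$.*

Part 1 covers all near-optimal policies, so no tie-breaking rule avoids it. Since $\nu$ does not depend on $\gamma$, taking $\gamma$ close to $1$ makes the value gap smaller than any prescribed power of the regret.

**HASH.** The model behind Theorem 2 announces a level $n$. The agent writes a large matrix and then a short seed, both with $n$-bit entries. Nature then tries to predict the agent's answer. The scorer pays a small bonus if the answer is a certain hash of what was written.

Unrestricted nature can compute the hash, and the resulting loss far exceeds the bonus. A controller that cannot store most of the matrix has almost no predictive power. Hence, at a suitable level, every policy that does well against $\Theta_k$ collects the bonus and becomes predictable. One difficulty is that all levels compete for the same $k$ nodes. We handle it by showing that nature can give up its least-used nodes at negligible cost. The proof is in Appendix C.

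## 6 Related Work

**Solvability and RPOMDPs.** The closest work is [8], which defines solvability and separates naive and stationary nature from unrestricted nature. We know of no earlier result on solvability for $k\ge2$. With full observability, a stationary saddle point exists [7, 13], so the spectrum contains every $k$. Bovy et al. [3] show that static and dynamic uncertainty can give different values under partial observability. Value thresholds are undecidable for POMDPs [11], and Latha et al. [10] relate rectangular RPOMDPs to partially observable games and derive further hardness results. Undecidability is therefore expected in this setting. The new content of Theorem 1 is the exact list of spectra.

**Restricted opponents.** Waugh et al. [17] show that refining an abstraction of an extensive game can make its solutions more exploitable. This is the closest precedent for the non-monotonicity in Theorem 1. Ben-Porath [1] studies repeated games between automata, where a player can appear random to an opponent that lacks memory. Kupferman et al. [9] consider synthesis against bounded environments, and Bose et al. [2] give complexity bounds for partial-information games with bounded-memory players. These last three works concern what can be achieved in the restricted game, whereas we ask how its solutions perform once the restriction is removed.

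**Techniques.** Lemma 1 uses Rabin's automaton for binary fractions [15] and the usual product construction. Encoding Diophantine equations in weighted automata is classical [16], and we rely on the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [12]. The perturbation step in Appendix B follows Danskin [4]. Our hash is a variant of Freivalds' matrix fingerprint [5], analyzed by the second-moment argument of the leftover hash lemma [6].

## 7 Conclusion & Discussion

For rational models, the only constraint on exact solvability against bounded memory is that its failure can be detected by a program. For approximate solvability, storing histories verbatim already gives the best worst-case exponent.

**Limitations.** The scorers are finite but very large, so our models are not practical benchmarks. In Theorem 1, the gain from betting can be tiny. Theorem 2 is asymptotic in $k$, and its action set grows as $\eta\to0$. It does not determine the best exponent for a given small $|S|$ or $|A|$. Both theorems allow the agent unbounded memory, which the controllers cannot read.

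**Practical recommendations.** Solvability should be reported for each class of nature policies separately, as it need not pass to larger or smaller classes. A policy obtained against a bounded adversary should be evaluated against its own best response, as advocated in [8], even if the value of the restricted game is known to be accurate.

## A One-Coin Models

*Proof of Lemma 1.* The state records the current segment, the answer once it is given, and finitely many hidden bits called *registers*.

A register for an integer $N$ starts at $0$. On each letter of its block, it is overwritten with probability $\frac12$ by the corresponding bit of $N$. After bits $b_0,\dots,b_{\ell-1}$, its mean is $\sum_jb_j2^{j-\ell}=\tilde N$. A register for a length starts at $1$. On each letter of its block, or each step of its announcement, it is set to $0$ with probability $\frac12$. Its final mean is $2^{-\ell}$.

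Keep as many independent copies of each register as the degree bound. Registers affect neither observations nor progress through the script, so they are independent given the transcript. To define a reward, replace the factors of each monomial by distinct register copies, and read $\sigma$ from the current action or the state. The conditional mean of this reward is the polynomial. ∎

## B Solvability Spectra

This appendix proves Theorem 1 and Corollary 1.

### B.1 Spectra are co-r.e.

Define
$$\Lambda_k=V_k+V_\infty-\max_\pi\big(W_k(\pi)+W_\infty(\pi)\big)\ge0.$$
The maximum is attained, so the model is $\Theta_k$-solvable if and only if $\Lambda_k=0$.

Discarding the rewards from time $T$ onwards changes $\Lambda_k$ by at most $4C\gamma^T$. After this truncation, $V^{\pi,\theta}$ is a rational polynomial in finitely many parameters that range over rational polytopes. The truncated $\Lambda_k$ is thus first-order definable over the reals, and Tarski's decision procedure computes it to any precision. Hence, $\Lambda_k>0$ is semi-decidable, uniformly in $k$ and the model.

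### B.2 The WAGER model

The DPRM theorem states that every recursively enumerable relation on the nonnegative integers is the projection of the set of nonnegative integer roots of an integer polynomial [12]. Apply it to $\{(i,2^m):\text{program } i \text{ enumerates } m\}$, and substitute for $i$ a program that enumerates the complement of $L$. This gives an integer polynomial $P$ such that, for $m\ge1$,
$$m\notin L\iff P(2^m,N)=0\text{ for some }N\in\mathbb Z_{\ge0}^d .$$
Both $d$ and a bound $D\ge1$ on the degree are independent of $L$. Put $\lambda=4^{-D}$, and fix $\beta\in\{-\frac12,\frac12\}$. The sign of $\beta$ matters only in Corollary 1.

The script consists of two announcements, the toss, the answer, and one block. Each announcement ends with probability $\frac12$ per step. Let their lengths be $n$ and $m$, and let the block have length $\ell$ and contents $N$. We call completing the block a *bet*.

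**Scorer.** Write $e=2^{-n}$, $e'=2^{-m}$, $f=2^{-\ell}$ and $g=ee'$. The answer pays $\sigma G$, where
$$G=2(3-8e')\big(2g^2-(e-e')^2\big).$$
The bet pays $(gf)^{2D}(\beta-2H)$, where
$$H=(2^n-2^{m+1})^2+P(2^m,N)^2 .$$
The factor $(gf)^{2D}=\lambda^{n+m+\ell}$ clears all denominators, so both payments are polynomials in the features.

Let $t_1=-1$ and $t_m=1$ for $m\ge2$. Define the *correct answer* as
$$\sigma^*(n,m)=t_m\big(2[n=m]-1\big).$$
(The sign $t_1$ is needed for the case $k=1$.) If $n\ne m$, then $(e-e')^2=g^2(2^m-2^n)^2\ge4g^2$. Also, $t_m(3-8e')\ge1$. Therefore,
$$\sigma^*G\ge4g^2\ge4\lambda^{n+m}.\tag{1}$$

**Live branch.** This branch follows the same script. It has one state $s_1$ for the first announcement, a state $s_2$ for the first step of the second announcement, and a state $s_2'$ for its later steps. A single further state performs the toss, using the uncertain coin $c$. The branch stores $c$, pays $-2\sigma c$ at the answer, stores $\sigma c$, and pays $-2\sigma c$ again if the agent bets. On every announcement step and every letter, it first moves to the sink with probability $1-\lambda$.

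For a nature policy $\theta$, let $x(n,m)$ be its mean choice of $x$, given that the live branch reaches the toss after announcing $(n,m)$. This depends on $\theta$ only. A deterministic plan for $(n,m)$ that does not answer contributes $0$ to $V^{\pi,\theta}$. One that answers $\sigma$ contributes
$$\frac\gamma2\Big(\frac\gamma2\Big)^{n+m}\Big(\sigma G-\lambda^{n+m}\sigma x+[\text{bet}]\,\gamma^{\ell+1}\lambda^{n+m+\ell}\,(\beta-\sigma x-2H)\Big).\tag{2}$$

By (1), the correct answer without a bet gives a positive contribution. The wrong answer gives a negative one, with or without a bet, since $-4+1+\frac32<0$. So a best response to any $\theta$ answers correctly with probability one. A bet after the correct answer changes the value by a positive multiple of
$$\beta-\sigma^*x-2H.\tag{3}$$

Let $\pi^*$ always answer correctly and never bet. Call two policies *equivalent* if they have equal values against every $\theta$. We have shown:

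**(∗)** *If (3) is negative for all possible bets against $\theta$, then the best responses to $\theta$ are exactly the policies equivalent to $\pi^*$.*

### B.3 Nature's best responses

Put $\omega=\gamma\lambda/2\le\frac18$ and $y(n,m)=\frac12(1+t_mx(n,m))\in[0,1]$. Then $\frac12(1-\sigma^*x)=|y-[n=m]|$, and (2) gives
$$V^{\pi^*,\theta}=\text{const}+\gamma\,\mathrm{Err}(y),\qquad \mathrm{Err}(y)=\sum_{n,m\ge1}\omega^{n+m}\,\big|y(n,m)-[n=m]\big|.$$

**Lemma 2.** *A controller minimizes $V^{\pi^*,\theta}$ over $\Theta_k$ if and only if its matrix is $y_k(n,m):=[m=\min(n,k)]$.*

*Proof.* We first realize $y_k$. For $k=1$, it corresponds to the constant choice $x=-1$. For $k\ge2$, use nodes $0,\dots,k-1$, start at $0$, and write $i=\min(n,k)$.

- Increment the node on each transition $s_1\to s_1$, stopping at $k-1$. The node on entering $s_2$ is $i-1$.
- Keep the node on $s_2\to s_2'$. Decrement it on each $s_2'\to s_2'$, stopping at $0$.

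If $m=1$, the required output is $+1$ exactly when the node in $s_2$ is nonzero. If $m\ge2$, the node at the last announcement step is $\max(i-m+1,0)$, and the required output is $+1$ exactly when this equals $1$. On entering the toss state, move to node $1$ or $0$ accordingly, and let these nodes output $+1$ and $-1$. The error is
$$\mathrm{Err}(y_k)=\sum_{n>k}\big(\omega^{n+k}+\omega^{2n}\big)<\omega^{2k}.$$

Next, let $\hat y$ be a $0/1$ matrix with at most $k$ distinct rows and $\mathrm{Err}(\hat y)\le\mathrm{Err}(y_k)$. We claim that $\hat y=y_k$. An error at $(n,m)$ with $n,m\le k$ would cost at least $\omega^{2k}$, so there is none. Rows $1,\dots,k$ are therefore distinct, and each row $n>k$ equals some row $j(n)\le k$. This forces an error at $(n,j(n))$, which costs at least $\omega^{n+k}$. It also forces an error at $(n,n)$ or at $(j(n),n)$, which costs at least $\omega^{2n}$. All these cells are distinct, so their total cost is at least $\mathrm{Err}(y_k)$. Equality requires that $j(n)=k$, that the second error is at $(n,n)$, and that there are no other errors. This proves the claim.

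Finally, any controller in $\Theta_k$ has $y(n,m)=\sum_i\varphi_n(i)\psi_i(m)$, where $\varphi_n$ is the distribution of its node on entering $s_2$ and $\psi_i(m)\in[0,1]$. Independently draw nodes $i(n)\sim\varphi_n$ and bits $\hat\psi_i(m)$ with means $\psi_i(m)$. The matrix $\hat y(n,m)=\hat\psi_{i(n)}(m)$ has at most $k$ distinct rows and has mean $y$. Since $\mathrm{Err}$ is affine on matrices with entries in $[0,1]$, the claim gives
$$\mathrm{Err}(y)=\mathbb E\,\mathrm{Err}(\hat y)\ge\mathrm{Err}(y_k).$$
Equality forces $\hat y=y_k$ almost surely, and hence $y=y_k$. ∎

### B.4 The spectrum of WAGER

*Proof of Theorem 1.* By Appendix B.1, it remains to show that WAGER has spectrum $L$. Its transitions depend only on $d$ and $D$, and its rewards are computable from $P$.

**Unrestricted nature.** Let $\theta_\infty$ play $x=\sigma^*$. It has error $0$, so it is a best response to $\pi^*$. Against it, (3) equals $\beta-1-2H<0$. By (∗), the pair $(\pi^*,\theta_\infty)$ is a saddle point. Every robustly optimal policy is then a best response to $\theta_\infty$, and so is equivalent to $\pi^*$. Consequently, WAGER is $\overline\Theta$-solvable if and only if $\pi^*$ is optimal against $\overline\Theta$.

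**The case $k\in L$.** Let $\theta_k$ realize $y_k$, and consider a bet against it. If $H\ge1$, then (3) is at most $-\frac12$. Otherwise $H=0$, so $n=m+1$ and $m\notin L$. Then $m\ne k$, so $y_k(m+1,m)=0$ and $\sigma^*x=1$. Again, (3) is negative. By (∗) and Lemma 2,
$$V_k\le\max_\pi V^{\pi,\theta_k}=V^{\pi^*,\theta_k}=W_k(\pi^*).$$
Thus, $k$ is in the spectrum.

**The case $k\notin L$.** Choose $N$ with $P(2^k,N)=0$. Let $\pi_\varepsilon$ act as $\pi^*$, except that at $(k+1,k)$ it bets on $N$ with probability $\varepsilon$. Then
$$V^{\pi_\varepsilon,\theta}=V^{\pi^*,\theta}+\varepsilon\,\Gamma(\theta),$$
where $\Gamma$ is continuous and bounded on $\Theta_k$. By Lemma 2, every minimizer of $V^{\pi^*,\theta}$ has $\sigma^*x=-1$ at $(k+1,k)$. So $\Gamma$ takes the same value $\Gamma_0>0$ at all minimizers.

The set $K=\{\theta\in\Theta_k:\Gamma(\theta)\le\Gamma_0/2\}$ is compact and contains no minimizer. Hence, for some $\delta>0$, we have $V^{\pi^*,\theta}\ge W_k(\pi^*)+\delta$ on $K$. Treating $K$ and its complement separately gives
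$$W_k(\pi_\varepsilon)\ge W_k(\pi^*)+\min\{\delta-\varepsilon\sup|\Gamma|,\ \varepsilon\Gamma_0/2\}.$$
For small $\varepsilon>0$, this exceeds $W_k(\pi^*)$. Thus, $k$ is not in the spectrum. ∎

*Proof of Corollary 1.* For part 1, take $L=\emptyset$ and $\beta=\frac12$. Against a constant $x$, there are bets at $(2,1)$ and $(3,2)$ for which (3) equals $\frac12-x$ and $\frac12+x$, respectively. One of these is positive, so $\pi^*$ is not a best response.

For part 2, take $L=\emptyset$ and $\beta=-\frac12$. The centroid is $x=0$, against which (3) is always negative.

For part 3, membership follows from Appendix B.1. For hardness, apply Theorem 1 to two standard complete problems: whether a program never enumerates $1$, and whether it omits some positive integer. ∎

## C Approximate Solvability

This appendix proves Proposition 1 and Theorem 2.

### C.1 The upper bound

*Proof of Proposition 1.* Let $t=\lfloor\log_Bk\rfloor$. There are fewer than $B^t\le k$ action-observation histories of length less than $t$. A controller with one node for each can copy a worst-case nature policy for $\pi$ during the first $t$ steps. Hence, $W_k(\pi)\le W_\infty(\pi)+2C\gamma^t$. The result follows from $V_k\ge V_\infty$ and $\gamma^t\le k^{-\alpha}/\gamma$. ∎

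### C.2 The HASH model

Given $\eta$, fix $d\ge10$ such that
$$\frac{d+58}{d^2-23}<\eta\qquad\text{and}\qquad\frac{(d+49)(d+2)}{d^2-23}<1+\eta.\tag{4}$$
The script starts with one announcement, which ends with probability $1-\gamma$ per step. We call its length $n$ the *level*. Then come $J=d+47$ blocks:

- one block whose first integer is $p-3$, which defines a modulus $p\ge3$;
- $d$ blocks with the columns of a $d\times d$ matrix $X$;
- $23$ blocks each with the columns of two $d\times23$ matrices $Y$ and $Z$.

The script ends with the toss, the answer $\sigma$, and a last block whose first three integers are $Q_0,Q_1,Q_2$. There are two observations, so $B=2(2^d+4)\le2^{d+2}$.

Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. A complete transcript is *valid* if all $J+1$ blocks have length $n$ and
$$\langle Z,XY\rangle-\sigma=p\,(Q_0+2^nQ_1+2^{2n}Q_2).\tag{5}$$
Define $\chi(X,Y,Z)=\pm1$ if $\langle Z,XY\rangle\equiv\pm1\pmod p$, and $\chi=0$ otherwise. Since $p\ge3$, this is well defined, and every valid transcript has $\sigma=\chi$.

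**Scorer.** Let $e=2^{-n}$, and let $e_1,\dots,e_{J+1}$ be the length features of the blocks. The only payment is made at the last block, and equals
$$F=e^8-\Phi^2-4\sum_j(e_j-e)^2,$$
where, writing $\tilde p$ for the feature of the integer $p-3$,
$$\Phi=e\langle\tilde Z,\tilde X\tilde Y\rangle-\sigma e^4-(\tilde p+3e)(e^2\tilde Q_0+e\tilde Q_1+\tilde Q_2).$$
If block $j$ has the wrong length, then $|e_j-e|\ge e/2$, so $F\le0$. If all lengths equal $n$, then $\Phi$ is $e^4$ times the difference of the two integers in (5). Thus, $F=e^8$ on valid transcripts, and $F\le0$ on all others.

**Live branch.** This branch has one state for the announcement and one state for all the blocks, which it does not count. In the latter state, letters and $\mathsf{end}$ are self-loops, and $\mathsf{next}$ tosses the coin. From the two coin states, an answer $\sigma$ pays $-2\sigma c$ and leads to the sink. All remaining actions lead to the sink with reward $0$.

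**Values.** On a valid transcript, the answer is given at time $\tau_n=(J+1)(n+1)$, counting from $0$. Define
$$w_n=\tfrac12(1-\gamma)\gamma^{n-1+\tau_n}=\tfrac12(1-\gamma)\gamma^J\gamma^{(d+49)n},\qquad \mu_n=\gamma^{n+1}2^{-8n}w_n.$$
These are the weights of the live payment and of the bonus at level $n$. As $\gamma\ge\frac12$,
$$2^{-9n-1}\le\mu_n/w_n\le2^{-8n}.\tag{6}$$
Splitting the value by level and by branch gives
$$V^{\pi,\theta}=\sum_{n\ge1}\big(\mathrm{Sc}_n(\pi)+\mathrm{Lv}_n(\pi,\theta)\big),$$
where the $n$-th scorer term and live term depend on $\pi$ only through its plan for level $n$. If this plan produces a valid transcript with probability $v_n$, then $\mathrm{Sc}_n(\pi)\le\mu_nv_n$.

### C.3 Two lemmas on controllers

The first lemma shows that the agent can collect the bonus while remaining almost unpredictable to small controllers.

**Lemma 3.** *Let $n$ be sufficiently large in terms of $d$, and let $k\le2^{(n-1)(d^2-23)}$. There is a plan for level $n$ with $\mathrm{Sc}_n=\mu_n$ and $|\mathrm{Lv}_n|\le2^{12-n}\mu_n$ against every $\theta\in\Theta_k$.*

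*Proof.* By Bertrand's postulate, fix a prime $p$ with $2^{n-1}<p<2^n$. Then $k\le p^{d^2-23}$. Below, probabilities and expectations refer to independent uniform matrices over $\mathbb F_p$, with entries written as $0,\dots,p-1$.

The plan draws $(X,Y,Z)$ conditioned on $\chi\ne0$, answers $\sigma=\chi$, and writes the quotient required by (5). This quotient lies in $[0,23d^2p^2+1]$, so it is below $2^{3n}$ for large $n$. The transcript is therefore always valid. The conditioning event satisfies
$$\Pr(\chi\neq0)=\tfrac2p\Pr(XY\ne0)\ge\tfrac2p\big(1-p^{-d^2}-p^{-23}\big)\ge\tfrac1p.\tag{7}$$

Fix $X$, $X'$ and $Y$, and consider $\mathbb E_Z[\chi(X,Y,Z)\chi(X',Y,Z)]$. It vanishes if $XY=0$. It also vanishes if $XY$ and $X'Y$ are linearly independent, since the two inner products are then independent and uniform. In the remaining case, $(X'-aX)Y=0$ for some $a\in\mathbb F_p$. If $X'\notin\mathbb F_pX$, each of these $p$ events has probability at most $p^{-23}$ over $Y$. Hence,
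$$\big|\mathbb E_{Y,Z}[\chi(X,Y,Z)\chi(X',Y,Z)]\big|\le[X'\in\mathbb F_pX]+p^{-22}.\tag{8}$$

Let $\varphi_i(X)$ be the probability that the controller is in node $i$ just after the blocks of $X$, in the live branch at level $n$. Its mean choice at the toss has the form
$$x=\sum_i\varphi_i(X)\,\psi_i(Y,Z),\qquad|\psi_i|\le1.$$
Put $q_i=\mathbb E_X\varphi_i$, so that $\sum_iq_i=1$. Expanding the square and using (8) and $0\le\varphi_i\le1$ gives
$$\mathbb E_{Y,Z}\big(\mathbb E_X[\varphi_i\chi]\big)^2\le q_i\,p^{1-d^2}+q_i^2\,p^{-22}.$$
By Cauchy–Schwarz,
$$|\mathbb E[\chi x]|\le\sum_i\Big(\sqrt{q_i\,p^{1-d^2}}+q_i\,p^{-11}\Big)\le\sqrt{k\,p^{1-d^2}}+p^{-11}\le2p^{-11}.$$
With (7) and (6), we obtain
$$|\mathrm{Lv}_n|=w_n\frac{|\mathbb E[\chi x]|}{\Pr(\chi\ne0)}\le2p^{-10}w_n\le2^{12-n}\mu_n.\qquad∎$$

The second lemma shows that a controller can switch off one level without adding nodes and with little effect on the other levels.

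**Lemma 4.** *Let $k>n+1$. For every $\pi$ and $\theta\in\Theta_k$, there is a $\theta'\in\Theta_k$ with $\mathrm{Lv}_n(\pi,\theta')=0$ and*
$$\sum_{j\ne n}\mathrm{Lv}_j(\pi,\theta')\le\sum_{j\ne n}\mathrm{Lv}_j(\pi,\theta)+\xi,\qquad\xi:=\frac{4(n+1)}{(1-\gamma)k}.$$

*Proof.* Condition on the live branch. Define the occupancy of node $i$ under $(\pi,\theta)$ as $\sum_t\gamma^t\Pr(\text{the node at time } t \text{ is } i)$. The occupancies sum to $1/(1-\gamma)$. So some set $I$ of $n+1$ nodes has total occupancy at most $\xi/4$.

The controller $\theta'$ reuses one node of $I$ as an absorbing *idle* node with output $x=0$. It uses the other $n$ nodes of $I$ as a clock for the first $n$ steps of the announcement, and starts on this clock.

- If the announcement ends with length exactly $n$, then $\theta'$ becomes idle. Thus, $\mathrm{Lv}_n(\pi,\theta')=0$.
- If it ends earlier, or continues beyond $n$ steps, the clock and the current transition determine the whole history. Then $\theta'$ draws a node from the distribution of $\theta$'s node given this history, and acts as $\theta$ from then on. Whenever this would take it into $I$, it becomes idle instead.

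Nature's outputs have no effect during the announcement. At levels other than $n$, we can therefore couple the two plays so that they agree until the first time $T$ at which $\theta$ is in $I$. The live branch pays at most once, and at most $2$ in absolute value. The expected returns from these levels thus differ by at most $4\,\mathbb E[\gamma^T]$. Finally, $\mathbb E[\gamma^T]$ is at most the occupancy of $I$. ∎

### C.4 The lower bound

*Proof of Theorem 2, part 1.* Asymptotic notation refers to $k\to\infty$ with $d$ and $\gamma$ fixed. Let $n$ be the least integer with $k\le2^{(n-1)(d^2-23)}$. Then $n\to\infty$ and $n<2+\log_2k/(d^2-23)$. By (6) and $\gamma\ge\frac12$, there is a constant $\kappa>0$ with
$$\mu_n\ge\kappa\,k^{-(d+58)/(d^2-23)},\qquad w_n\ge\kappa\,k^{-(d+49)\log_2(1/\gamma)/(d^2-23)}.$$
We have $\xi=O(\log k/k)$ and $\log_2(1/\gamma)=\alpha\log_2B\le\alpha(d+2)$. So (4) yields
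$$k^{-\eta}=o(\mu_n),\qquad\xi=o(\mu_n),\qquad k^{-(1+\eta)\alpha}=o(w_n).\tag{9}$$

**Near-optimal policies collect the bonus.** Suppose that $W_k(\pi)\ge V_k-k^{-\eta}$, and put
$$U=\min_{\theta\in\Theta_k}\sum_{j\ne n}\big(\mathrm{Sc}_j(\pi)+\mathrm{Lv}_j(\pi,\theta)\big).$$
Applying Lemma 4 to a minimizer gives $W_k(\pi)\le U+\xi+\mu_nv_n$. Replacing the level-$n$ plan of $\pi$ by that of Lemma 3 gives $V_k\ge U+(1-2^{12-n})\mu_n$. Together with (9), these imply
$$v_n\ge1-2^{12-n}-\frac{\xi+k^{-\eta}}{\mu_n}=1-o(1),$$
uniformly in $\pi$.

**Collecting the bonus is exploitable.** Unrestricted nature knows the level and can respond to each level separately. Hence,
$$W_\infty(\pi)=\sum_j\Big(\mathrm{Sc}_j(\pi)+\inf_{\theta\in\Theta}\mathrm{Lv}_j(\pi,\theta)\Big).$$
Call a toss *regular* if it directly follows exactly $J$ blocks whose lengths all equal the level. At level $n$, let nature play $x=\chi$ at regular tosses, and $x=0$ otherwise. A valid transcript then contributes $-w_n$ to the live term, and any other transcript contributes at most $w_n$. For large $k$, the $n$-th summand is therefore at most
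$$\mu_n+w_n(1-2v_n)\le-w_n/2.$$
Quitting at level $n$ raises this summand to $0$ and leaves the others unchanged. By (9), $\mathrm{Reg}(\pi)\ge w_n/2\ge k^{-(1+\eta)\alpha}$ for all large $k$. ∎

*Proof of Theorem 2, part 2.* At each level $n$, the agent can write $p=3$ and matrices $X,Y,Z$ whose only nonzero entry is a $1$ in the top-left corner, using blocks of length $n$. It then answers uniformly at random. If $\sigma=1$, it completes a valid transcript with quotient $0$, and otherwise it leaves the script. This gives $\mathrm{Lv}_n=0$ against every nature policy, and $\mathrm{Sc}_n=\mu_n/2$. Thus, $V_\infty\ge\sum_n\mu_n/2$.

Conversely, let nature play $x=\chi\mu_n/(2w_n)$ at regular tosses of levels $n\le n_0$, and $x=0$ at all other tosses. At a level $n\le n_0$, a valid transcript contributes $\mu_n-\mu_n/2$, and any other transcript contributes at most $\mu_n/2$. A level $n>n_0$ contributes at most $\mu_n$.

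This nature policy needs one node for each history of length less than $\tau_{n_0}$, and one idle node. With $M=(d+2)(d+48)$, that is at most $B^{\tau_{n_0}}\le2^{M(n_0+1)}$ nodes. Taking $n_0=\lfloor(\log_2k)/M\rfloor-1$ gives
$$V_k-V_\infty\le\sum_{n>n_0}\mu_n/2\le2^{-8n_0}\le2^{16}k^{-8/M}.$$
For large $k$, this is at most $k^{-\nu}$ with $\nu=1/M$, which depends only on $\eta$. By Lemma 1, the numbers of states and actions also depend only on $\eta$. ∎
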